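# The Exact Mean Latency of State Estimation near Capacity with Rare Acknowledgments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gatsis, Hassani and Pappas choose the code that carries the samples of a plant by means of the error probability $Q(z)$, where $z=\sqrt{n/V}\,(C-r/n)$. This formula describes one isolated packet. We find its exact counterpart for a stream: the least mean number of packets by which the receiver trails the sender converges to $\sum_{k\ge1}Q(z\sqrt k)$. This holds over all codes, for erasure channels and for finite binary-input symmetric channels with positive transition probabilities, when feedback is absent or increasingly rare. For erasure channels with long symbols and no feedback, we obtain the exact optimum at every rate below capacity with a whole number of symbols per packet. Finally, consider a scalar plant with $\log A=C-\epsilon$ and feedback spaced $\omega(\epsilon^{-2})$ steps apart. Its least mean logarithmic estimation error equals that of an ideal link with delay $(1+o(1))V/(2\epsilon^2)$.

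## I. Introduction

An estimator that follows an unstable plant pays for late information as well as for lost information. Gatsis, Hassani and Pappas [1] balance the two costs as follows. Every $T$ steps, the quantizer of [2] produces $r$ bits, which are sent in a block code of length $n$. A packet that fails is discarded, and an acknowledgment reports the outcome. The code is selected using the normal approximation [3]

$$p_e\approx Q(z),\qquad z=\sqrt{n/V}\,(C-r/n), \tag{1}$$

where $C$ is the capacity, $V$ the dispersion, and $Q$ the standard normal tail.

Formula (1) is the limit for a single packet. A plant produces a stream, however, and an encoder may mix old packets with new ones in any way it likes. This raises a question:

*How small can the latency be when the whole stream is coded together?*

Its large-deviation version has been studied through anytime capacity and tree codes [4]–[6]. Lee, Tan and Khisti found the exact moderate-deviation constant for streaming over symmetric channels [7], [8]. In the regime of (1) they gave achievability bounds for a fixed deadline, and they pointed out that no converse was available.

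On erasure channels, random linear streaming codes are governed by a queue, the information debt of Martinian [9], which permits exact analysis [10]. Joshi, Kochman and Wornell [11] conjectured that nothing is lost by including all earlier packets in each transmitted combination.

We show that this queue gives the optimal mean latency among all codes, including nonlinear and time-varying ones. To our knowledge, no earlier converse determines this constant. Counting received symbols does not suffice, because it says how much information is missing and not how old that information is. We instead measure how much the receiver would learn from a slightly better channel, an idea borrowed from area theorems [12]. The new ingredient is a proof that no code is less sensitive to this improvement than the queue.

Section II gives the model and this comparison. The remaining sections establish:

- a finite-blocklength lower bound for erasure channels, which is exact in the limit of long symbols when there is no feedback and packets consist of whole symbols (Theorems 2 and 3);
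- the law $\sum_kQ(z\sqrt k)$, for the channels of Assumption 1 with rare or no feedback (Theorem 4);
- the optimal effective latency $V/(2\epsilon^2)$ for state estimation on these channels, when $\epsilon=C-\log A\to0$ and the feedback spacing satisfies $\epsilon^2T\to\infty$ (Theorem 5).

On the binary erasure channel, the scheme of [1] with $T\ge2$ is forced into this last regime, and it misses the optimum by an unbounded factor (Remark 2).

## II. Problem Setup

Logarithms are binary unless a base is shown. The plant is

$$x_{k+1}=Ax_k+w_k,\qquad x_0=0,\quad |w_k|\le W/2,\quad A>1.$$

The sensor observes the state and uses the channel once per step. The estimate $\hat x_k$ depends on the first $k$ channel outputs. The two ends may share randomness, and all entropies below are conditioned on it.

**Assumption 1.** The channel is memoryless and of one of two types.

- (E) It carries $b$-bit symbols, each delivered with probability $s\in(0,1)$ and erased otherwise. Then $C=bs$ and $V=b^2s(1-s)$.
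- (S) It is binary-input and output-symmetric, with finitely many outputs, positive transition probabilities, and $C>0$.

**Assumption 2.** At times $T,2T,\ldots$ the sensor learns all channel outputs so far. It receives no other feedback. The value $T=\infty$ is allowed.

Assumption 2 includes the acknowledgments of [1]. Close to capacity no scheme keeps the mean error bounded [4], [5], so we average its logarithm. The *effective latency* of a scheme is

$$D=\limsup_{\ell\to\infty}\ \sup_w\ \frac1\ell\sum_{k=1}^{\ell}\mathbb E\log_A\Big(1+\frac{|x_k-\hat x_k|}{W}\Big),$$

where $w$ ranges over disturbance sequences. A perfect link with delay $d$ gives $D=d+O(1)$.

### A. Stream abstraction

Divide time into periods of $n$ channel uses. An independent uniform $r$-bit packet $M_t$ reaches the encoder at the start of period $t$. Write $M^t=(M_1,\ldots,M_t)$, and let $Y^t$ be the outputs through period $t$.

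Feedback is described by a fixed set of *marked* periods, which includes period $0$ and whose elements are at least $L$ apart. In a marked period, each input may depend on all earlier outputs. In any other period, the inputs may depend on the outputs through the last marked period. The case $L=\infty$ means no feedback. At time $t$, the periods after the last mark in $[0,t]$ are called *open*.

After period $t$ the receiver guesses $M^t$. Its *lag* $a_t$ is $t$ minus the length of the longest correct prefix of its guess. For any sequence, put $\langle y_t\rangle=\limsup_\ell\ell^{-1}\sum_{t\le\ell}y_t$. The mean lag of a code is $\bar a=\langle\mathbb Ea_t\rangle$, and $a^\star(n,r,L)$ is its infimum over all codes.

Comparing the law of $a_t$ with the weights $2^{-k-1}$ gives

$$H(a_t)\le\mathbb Ea_t+1,\qquad H(M^t|Y^t)\le(r+1)\mathbb Ea_t+1. \tag{2}$$

### B. Reference queue

Let $N_1,N_2,\ldots$ be independent $\mathrm{Bin}(n,s)$ variables, and let $0<\rho<ns$. Define $B_0=0$ and

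$$B_t=(B_{t-1}+\rho-N_t)^+=\max_{0\le k\le t}\sum_{t-k<j\le t}(\rho-N_j). \tag{3}$$

Let $a_t^\circ$ be the time since $B$ was last zero. This is the smallest maximizing $k$ in (3). Put $S_k=N_1+\cdots+N_k$ and $P_k=\Pr(S_k<k\rho)$. The identities of Sparre Andersen and Spitzer, valid for any i.i.d. integrable steps [13, Sec. XII.8], [14], give

$$\mathbb Ea_t^\circ\uparrow\sum_{k\ge1}P_k,\qquad \mathbb EB_t\uparrow G(s):=\sum_{k\ge1}\frac1k\,\mathbb E(k\rho-S_k)^+. \tag{4}$$

For $k\ge1$, Hoeffding's inequality gives

$$\Pr(a_t^\circ=k)\le P_k\le e^{-2k(ns-\rho)^2/n}. \tag{5}$$

In particular, $c=\sum_{k\ge1}\big(\sum_{j\ge k}P_j\big)^{1/2}$ is finite.

In the next theorem, $f_t$ will be the receiver's uncertainty, and $\kappa_t$ measures any drop in it beyond what period $t$ accounts for.

**Theorem 1 (Comparison with the Queue).** *Let $\rho/n<s<s'<1$. For $t\ge0$, let $f_t(N_1,\ldots,N_t)$ be nonincreasing in each argument, with $0\le f_t\le Kt$ for some $K$. Put $\kappa_t=(f_{t-1}+\rho-N_t-f_t)^+$. Then*

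$$\langle\mathbb E_{s'}f_t\rangle-G(s')\le\langle\mathbb E_sf_t\rangle-G(s)+c\,\langle\|\kappa_t\|_2\rangle,$$

*where $c$ and the $L^2$ norm are taken at parameter $s$.*

*Proof.* We split the history at the last zero of $B$ and treat the two parts separately.

*Step 1: before the last zero.* We claim that the law of $(N_1,\ldots,N_u)$ given $B_u=0$ is stochastically increasing in $s$, in the coordinatewise order.

After reversing the variables, the condition becomes $\mathcal A_u$, where $\mathcal A_j=\{S_i\ge i\rho\text{ for all }i\le j\}$. The sequence $g_j(x)=\Pr(S_j=x,\mathcal A_j)$ is log-concave with interval support, since convolution and truncation preserve this property.

Efron's theorem [15] states that independent log-concave variables, conditioned on their sum, are jointly stochastically increasing in that sum. Apply it to two variables with laws proportional to $g_{j-1}$ and to $\mathrm{Bin}(n,s)$. It shows that $(S_{j-1},N_j)$, given $\mathcal A_j$ and $S_j=x$, increases stochastically with $x$. By induction on $j$, so does $(N_1,\ldots,N_j)$.

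This conditional law does not depend on $s$. Raising $s$ to $s'$ multiplies the law of $S_u$ given $\mathcal A_u$ by a constant times $\big(\frac{s'(1-s)}{s(1-s')}\big)^x$, which increases with $x$. The claim follows.

*Step 2: after the last zero.* Let $\mathcal X$ be the set of strings $\omega=(\omega_1,\ldots,\omega_k)$ over $\{0,\ldots,n\}$ such that $\sum_{i\le j}(\rho-\omega_i)>0$ for $1\le j\le k$. It includes the empty string. Write $B(\omega)$ for the full sum and $p_s(\omega)$ for the product of the binomial probabilities.

The counts since the last zero of $B$ form an irreducible Markov chain on $\mathcal X$. At time $t$ it is at $\omega$ with probability $v_s(t-|\omega|)\,p_s(\omega)$, where $v_s(u)=\Pr(B_u=0)$. By (5), $v_s(u)$ decreases exponentially fast to a limit $v_s>0$, and the stationary law is $\pi_s(\omega)=v_sp_s(\omega)$.

For nonempty $\omega$, let $\mathcal X_\omega$ be the set of strings in $\mathcal X$ that begin with $\omega$. We claim that $\pi_s(\mathcal X_\omega)$ is nonincreasing in $s$.

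Put $h(\omega)=B(\omega)+(ns-\rho)|\omega|$, and let $\bar h$ be its mean under $\pi_s$. Then $\partial_s\ln p_s(\omega)=-h(\omega)/(s(1-s))$. The tails (5) justify termwise differentiation, so

$$-s(1-s)\,\partial_s\pi_s(\mathcal X_\omega)=\sum_{\omega'\in\mathcal X_\omega}\pi_s(\omega')\big(h(\omega')-\bar h\big)=\pi_s(\omega)\,\mathbb E\sum_{0\le j<\tau}\big(h(\Omega_j)-\bar h\big). \tag{6}$$

Here $\Omega$ is the chain started at $\omega$, and $\tau$ is the first time it is empty.

Run a second chain $\Omega'$ from the empty string with the same counts. Before $\tau$, its backlog and its length are at most those of $\Omega$, so $h(\Omega'_j)\le h(\Omega_j)$. At time $\tau$ it is empty too. Since $\tau$ is an integrable stopping time and $\Omega'_\tau=\Omega'_0$, the measure $\mathbb E\sum_{j<\tau}\mathbf 1(\Omega'_j=\cdot)$ is invariant. It therefore equals $(\mathbb E\tau)\pi_s$, and $\mathbb E\sum_{j<\tau}(h(\Omega'_j)-\bar h)=0$. Thus (6) is nonnegative, as claimed.

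Now let $\phi\ge0$ be any function on $\mathcal X$ that does not decrease when a string is extended. Writing $\omega^-$ for $\omega$ without its last entry,

$$\sum_\omega\pi_s(\omega)\phi(\omega)=\phi(\emptyset)+\sum_{\omega\ne\emptyset}\big(\phi(\omega)-\phi(\omega^-)\big)\pi_s(\mathcal X_\omega). \tag{7}$$

Hence this mean is nonincreasing in $s$.

*Step 3: combining the parts.* For $\omega\in\mathcal X$ of length $k$, define

$$\phi_u(\omega)=\mathbb E_s\Big[f_{u+k}+\sum_{j=1}^k\kappa_{u+j}\ \Big|\ B_u=0,\ (N_{u+1},\ldots,N_{u+k})=\omega\Big]-B(\omega).$$

Since $f_t+\kappa_t\ge f_{t-1}+\rho-N_t$, this function does not decrease under extension. Also $0\le\phi_u(\omega)=O((1+u+k)^2)$. As $\ell\to\infty$,

$$
\begin{aligned}
\sum_{t\le\ell}\mathbb E_{s'}[f_t-B_t]
&\le\sum_{u\le\ell}\frac{v_{s'}(u)}{v_{s'}}\sum_\omega\pi_{s'}(\omega)\phi_u(\omega)\\
&\le\sum_{u\le\ell}\sum_\omega\pi_s(\omega)\phi_u(\omega)+O(1)\\
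&\le\sum_{t\le\ell+\sqrt\ell}\mathbb E_s\Big[f_t-B_t+\sum_{k=1}^{a_t^\circ}\kappa_{t-k+1}\Big]+O(1).
\end{aligned}
$$

The first line uses Step 1, the monotonicity of $f_t$, and $\phi_u\ge0$. The second uses (7) and the exponential convergence of $v_{s'}(u)$. The third uses $v_s\le v_s(u)$, and bounds the contribution of strings longer than $\sqrt\ell$ by (5).

By Cauchy–Schwarz, the last inner sum has mean at most $\sum_k\Pr(a_t^\circ\ge k)^{1/2}\|\kappa_{t-k+1}\|_2$. Divide by $\ell$ and apply (4) and (5). ∎

## III. Optimal Lag over Erasure Channels

In this section the channel is of type (E), $N_t$ counts the symbols delivered in period $t$, and $\rho=r/b<ns$.

**Theorem 2 (Finite-Blocklength Bound).** *Let $s<s'<1$ and $\delta=(s'-s)/(1-s)$. Every code satisfies*

$$G(s)-G(s')\le\delta\big[(n-\rho)\bar a+G(s)\big]+\frac{\bar a+1}{b}+c\sqrt{n/L}. \tag{8}$$

*Proof.* Assume $\bar a<\infty$. Let $bf_t$ be the entropy of $M^t$ given $Y^t$, when the counts in the open periods have prescribed values. All earlier periods are averaged under the actual channel.

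Inputs in open periods do not depend on the erasures in those periods. Raising a count by one therefore amounts to revealing one more symbol at a random position. So $f_t$ is nonincreasing and 1-Lipschitz in each count, and $0\le f_t\le\rho t$.

An unmarked period adds $r$ bits of uncertainty and removes at most $bN_t$, so $\kappa_t=0$. If $t$ is marked, then $f_t$ is a constant, and $f_t\ge\mathbb Ef_{t-1}+\rho-ns$. Hence $\kappa_t\le|f_{t-1}-\mathbb Ef_{t-1}+ns-N_t|$. If the previous mark is $g\ge L$ periods earlier, the Efron–Stein inequality gives $\|\kappa_t\|_2\le\sqrt{gn}\le g\sqrt{n/L}$. Thus $\langle\|\kappa_t\|_2\rangle\le\sqrt{n/L}$.

Now reveal each erased symbol of the open periods independently with probability $\delta$. The resulting drop in entropy is $b(\mathbb E_sf_t-\mathbb E_{s'}f_t)$. It is at most the entropy of the revealed values, given $Y^t$ and their positions.

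A receiver that is told $a_t$ can compute every input outside the last $a_t$ periods. Therefore

$$\mathbb E_sf_t-\mathbb E_{s'}f_t\le\frac{H(a_t)}b+\delta\,\mathbb E\sum_{t-a_t<j\le t}(n-N_j).$$

By (3), the sum is at most $(n-\rho)a_t+B_t$. By (2), $\langle\mathbb E_sf_t\rangle$ is finite. Averaging over $t$ and applying Theorem 1 proves (8). ∎

For long symbols this bound is exact, even far from capacity.

**Theorem 3 (Exact Lag for Long Symbols).** *Fix positive integers $n,\rho$ and $s\in(\rho/n,1)$. Then*

$$\lim_{b\to\infty}a^\star(n,b\rho,\infty)=\sum_{k\ge1}\Pr\big(\mathrm{Bin}(kn,s)<k\rho\big).$$

*Proof.* For any function $\psi$,

$$(1-s)\,\partial_s\mathbb E\psi(S_k)=\mathbb E\big[(kn-S_k)(\psi(S_k+1)-\psi(S_k))\big].$$

Take $\psi(x)=(k\rho-x)^+$, where $k\rho$ is an integer, and sum as in (4). This gives

$$-(1-s)G'(s)=(n-\rho)\sum_kP_k+G(s).$$

Letting $b\to\infty$ and then $s'\downarrow s$ in (8) proves the lower bound.

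For the upper bound, use the standard random linear code [9]–[11]. Each input is an independent uniform linear form, over $\mathbb F_{2^b}$, in all packet symbols so far. The receiver outputs any sequence consistent with what it received.

Put $u=t-a_t^\circ$. Suppose $a_t=a_t^\circ+k$ with $k\ge1$. Then some nonzero vector, whose first nonzero block is $u-k+1$, is annihilated by all forms received in periods $u-k+1,\ldots,u$. Let $S$ be the number of these forms. Since $B_u=0$, we have $S\ge k\rho$. A union bound over lines shows that, given the counts, this event has probability at most $2^{b(k\rho-S)}/(2^b-1)$.

Given $a_t^\circ$, the first $u$ counts are conditioned only on $B_u=0$, an event of probability at least $v_s$. Hence

$$\mathbb Ea_t\le\mathbb Ea_t^\circ+\frac1{v_s(2^b-1)}\sum_{k\ge1}k\,\mathbb E\min\{1,2^{k\rho-S_k}\}.$$

The series converges by Hoeffding's inequality, and (4) finishes the proof. ∎

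For example, take $n=2$, $\rho=1$ and erasure probability $\zeta<1/2$. The optimal mean lag is then $\zeta^2/(1-2\zeta)^2$. Theorem 3 confirms, for mean lag and periodic arrivals, the expectation in [11] that combining all earlier packets is optimal.

## IV. Normal Approximation for Streams

Define

$$\Psi(z)=\sum_{k\ge1}Q(z\sqrt k).$$

**Theorem 4 (Stream Dispersion Law).** *Fix a channel satisfying Assumption 1. Let $n\to\infty$ with $\sqrt{n/V}\,(C-r/n)\to z\in(0,\infty)$, and let $L\to\infty$ or $L=\infty$. Then*

$$a^\star(n,r,L)\to\Psi(z).$$

*The limit is attained without feedback, uniformly over $t$ and over packet sequences.*

*Proof.* **Achievability.** We use a random tree code with threshold decoding, a standard construction; compare [7]. For each $t$ and each value of $M^t$, draw $n$ independent uniform inputs.

Call a sequence of $u$ packets *accepted* if, for every $k\le u$, its information density with the outputs of periods $u-k+1,\ldots,u$ is at least $k(r+\log n)$. At time $t$, the receiver outputs a longest accepted sequence of length at most $t$, padded arbitrarily.

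Form the queue (3) with $r+\log n$ in place of $\rho$, and the true information density of each period in place of $N_t$. The true prefix $M^u$ is accepted exactly when $B_u=0$. The true information density per symbol is bounded. So (4), Hoeffding's inequality and the central limit theorem give $\sup_t\mathbb Ea_t^\circ\to\Psi(z)$, with exponential tails uniform in $n$ and $t$.

Consider the sequences of length $u$ whose first wrong packet is number $u-k+1$. There are at most $2^{kr}$ of them, and their last $kn$ inputs are independent of the outputs. By Markov's inequality, the probability that any of them is accepted is at most $n^{-k}$. Let $e_u$ be the largest $k$ for which this happens, or $0$ if there is none. Then $\sup_u\|e_u\|_2\to0$.

Finally, $a_t\le a_t^\circ+\sum_{k=0}^{a_t^\circ}e_{t-k}$. Cauchy–Schwarz gives $\mathbb Ea_t\le\Psi(z)+o(1)$.

**Converse for type (E).** Fix $\theta>0$, and put $\sigma=\sqrt{ns(1-s)}$ and $s'=s+\theta\sigma/n$. We have $(ns-\rho)/\sigma\to z$.

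The $k$th term of $G(s)/\sigma$ converges to $\int_z^\infty Q(y\sqrt k)\,dy$. By Cauchy–Schwarz it is at most $\sqrt{P_k}$. The same holds at $s'$, with $z+\theta$ in place of $z$. By (5) and dominated convergence,

$$c=O(1),\qquad G(s)=O(\sigma),\qquad \frac{G(s)-G(s')}{\sigma}\to\int_z^{z+\theta}\Psi(y)\,dy. \tag{9}$$

In (8), $\delta(n-\rho)\sim\theta\sigma$. Dividing by $\sigma$ gives $\theta\liminf a^\star\ge\int_z^{z+\theta}\Psi$. Let $\theta\downarrow0$.

**Converse for type (S).** We may assume that $\bar a$ stays bounded. Fix $\theta>0$ and an integer $L_0$. Add marks so that consecutive marks are between $L_0$ and $2L_0$ apart; this only enlarges the class of codes. All error terms below are uniform in $t$ and in the code.

Take the inputs to be $\pm1$, and replace each output by its log-likelihood ratio, a sufficient statistic. Then $Y_i=X_iZ_i$, where the $Z_i$ are i.i.d. with a law $p$ on values $\lambda_1<\cdots<\lambda_d$. The information density $\imath(\lambda)=1-\log(1+2^{-\lambda})$ is increasing, with mean $C$ and variance $V>0$.

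*Step 1: a monotone uncertainty function.* Let $q_t(Z)$ be the conditional mean of $-\log P(M^t|Y^t)$, given the noise in the open periods. Given the packets and the earlier outputs,

$$-\log P(M^t|Y^t)=\log\sum_m\beta_m\,2^{-\sum_{i\in I_m}Z_i}.$$

Here $m$ ranges over packet sequences, $\beta_m>0$ does not depend on the open noise, and $I_m$ is the set of open positions where the inputs for $m$ and $M^t$ differ. Thus $q_t$ is nonincreasing in each $Z_i$, and changing one $Z_i$ changes it by at most $2\lambda_d$. Also $0\le q_t\le t(r+n\lambda_d)$.

Let $\imath_t$ be the sum of $\imath(Z_i)$ over period $t$. Bayes' rule gives

$$-\log P(M^t|Y^t)=-\log P(M^{t-1}|Y^{t-1})+r-\imath_t+\nu_t.$$

Here $\nu_t$ is the log ratio of two probabilities of the period's outputs: their probability given $Y^{t-1}$, and their probability under uniform inputs. Since $\mathbb E2^{-\nu_t}\le1$, we have $\mathbb E\nu_t\ge0$ and $\|\nu_t^-\|_2=O(1)$. Jensen's inequality for unmarked periods, and Efron–Stein as in Theorem 2 for marked ones, give

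$$\|(q_{t-1}+r-\imath_t-q_t)^+\|_2=\begin{cases}O(1)&t\text{ unmarked},\\ O(\sqrt{nL_0})&t\text{ marked}.\end{cases} \tag{10}$$

*Step 2: a better channel.* Put $\eta=\theta/\sqrt{nV}$ and $p'(\lambda)=p(\lambda)\big(1+\eta(\imath(\lambda)-C)\big)$. The channel with noise $p'$ has capacity $C'=C+\eta V+O(\eta^2)$.

The original channel is a symmetric degradation of the new one. To see this, view each as a mixture of binary symmetric channels labelled by $|Y|$. Under $p'$, no label has a larger crossover probability than before. Moreover, the labels are stochastically larger, because their probabilities are multiplied by the increasing function $1+\eta(\mathbb E[\imath(Z)\mid|Z|]-C)$. We recover the original channel by lowering the label along a monotone coupling and adding independent sign flips.

Let $Y'$ be the output sequence when the open periods use $p'$, coupled to $Y^t$ by this degradation. For any conditional law $R$,

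$$H(M^t|Y^t)-H(M^t|Y')\le I(M^t;Y'|Y^t)\le\mathbb E\log\frac{P(Y'|M^t,Y^t)}{R(Y'|Y^t)}.$$

Choose $R=\sum_{k\ge0}2^{-k-1}R_k$, where $R_k$ is a product law. In open periods up to $t-k$, it uses $P(y'_i|\hat X_i,Y_i)$, with $\hat X_i$ computed from the receiver's guess. In later open periods, it uses the conditional law of $Y'_i$ given $Y_i$ under a uniform input.

Keep only the term $k=a_t$. The correctly guessed periods then contribute nothing. Given $(M^t,Y^t)$, each remaining position contributes a relative entropy $\jmath(Z_i)\ge0$ with mean $C'-C$. Hence $\jmath\le(C'-C)/\min p=O(n^{-1/2})$, and its sum over a period has standard deviation $O(1)$. There are at most $2L_0$ open periods, so

$$H(M^t|Y^t)-H(M^t|Y')\le\big(\theta\sqrt{nV}+O(1)\big)\mathbb Ea_t+O(L_0). \tag{11}$$

*Step 3: a binomial description of the noise.* For one period of noise with law $p$, let $K_j=\#\{i:Z_i\ge\lambda_j\}$ and $\xi_0=(\sum_i\imath(Z_i)-nC)/\sqrt{nV}$. Put

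$$\gamma_j=\mathrm{Cov}\big(\mathbf 1(Z\ge\lambda_j),\imath(Z)\big)/\sqrt V\ \ge0.$$

Given an independent count $N$, put $\xi=(2N-n)/\sqrt n$ and

$$\tilde K_j=K_j+\lfloor\gamma_j\sqrt n\,(\xi-\xi_0)\rfloor.$$

Order the positions uniformly at random, and give the $i$th one the value $\max\{\lambda_j: j=1\text{ or }i\le\tilde K_j\}$. The resulting vector $\tilde Z$ is nondecreasing in $N$.

Let $s=1/2$ and $s'=1/2+\theta/(2\sqrt n)$. Under either binomial law for $N$, the $\tilde K_j$ are the actual tail counts of $\tilde Z$, except with exponentially small probability. Since $\sum_{j\ge2}(\imath(\lambda_j)-\imath(\lambda_{j-1}))\gamma_j=\sqrt V$,

$$\Big\|\sum_i\imath(\tilde Z_i)-nC-\sqrt{nV}\,\xi\Big\|_2=O(1). \tag{12}$$

In the Gaussian limit, $(K-\mathbb EK)/\sqrt n-\gamma\xi_0$ is uncorrelated with $\xi_0$, and hence independent of it. So under $s$, the normalized vector $\tilde K$ has the same limit law as the normalized $K$. Under $s'$, its limit is shifted by $\theta\gamma$, exactly as for i.i.d. noise with law $p'$.

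Fourth moments are bounded, so these convergences hold in quadratic Wasserstein distance. Using a common ordering of the positions, we can therefore couple $\tilde Z$ to i.i.d. noise, with law $p$ under $s$ and $p'$ under $s'$, so that their Hamming distance has $L^2$ norm $o(\sqrt n)$.

*Step 4: applying Theorem 1.* Make this construction independently in each period. Put

$$\alpha=2\sqrt V,\qquad\rho=\frac n2-\frac{nC-r}{\alpha},\qquad f_t=\frac1\alpha\,\mathbb E[q_t(\tilde Z)\mid N_1,\ldots,N_t].$$

Then $f_t$ is nonincreasing in each count, and (9) holds with $\alpha\sigma=\sqrt{nV}$. Each $q_t$ is Lipschitz and involves at most $2L_0$ periods. The couplings, together with (10) and (12), thus give

$$\langle\|\kappa_t\|_2\rangle\le O(\sqrt{n/L_0})+o(\sqrt n),$$

$$\alpha\mathbb E_sf_t=H(M^t|Y^t)+o(\sqrt n),\qquad\alpha\mathbb E_{s'}f_t\ge H(M^t|Y')-o(\sqrt n).$$

The last inequality holds because the mean of $q_t$ under $p'$ is a cross-entropy, which is at least the entropy. Theorem 1, (2), (9) and (11) now yield

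$$\int_z^{z+\theta}\Psi(y)\,dy\le\theta\liminf a^\star+O(L_0^{-1/2}).$$

Let $L_0\to\infty$ and then $\theta\downarrow0$. ∎

**Remark 1.** The first term of $\Psi$ is the packet error (1). On an erasure channel, even feedback after every symbol leaves $\bar a\ge Q(z)-o(1)$, since the newest packet is guessed correctly with probability at most $\mathbb E\min\{1,2^{bN_t-r}\}$. When $Q(z)=10^{-5}$, the remaining terms total less than $10^{-9}$, so acknowledgments barely affect the mean lag. For small $z$ the remaining terms dominate:

$$\lim_{z\downarrow0}z^2\Psi(z)=\int_0^\infty Q(\sqrt x)\,dx=\frac12. \tag{13}$$

## V. Steady State Estimation Performance

We return to the plant. The sensor may now use any causal encoding of the state, with or without a quantizer. Let $D^\star$ be the infimum of the effective latency over all schemes.

**Theorem 5 (Optimal Effective Latency).** *Fix a channel and let Assumptions 1 and 2 hold. Let $\epsilon=C-\log A\downarrow0$, with $\epsilon^2T\to\infty$ or $T=\infty$. Then*

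$$D^\star=(1+o(1))\,\frac{V}{2\epsilon^2},$$

*and this value is attained without feedback.*

*Proof.* Fix $z>0$. Put $n=\lceil z^2V/\epsilon^2\rceil$, $\Lambda=A^n$ and $\Delta=\frac W2\frac{\Lambda-1}{A-1}$. Both choices of $r$ below satisfy $\sqrt{n/V}\,(C-r/n)\to z$.

*Lower bound.* Following [4], we embed packets in the disturbance. Let $r=\lfloor\log\Lambda\rfloor-1$, regard $M_t$ as an integer in $[0,2^r)$, and apply $w_k=\frac W2\,2^{-r}M_t$ throughout period $t$. Then

$$x_{tn}=2^{-r}\Delta\sum_{j\le t}\Lambda^{t-j}M_j.$$

Since $\Lambda\ge2^{r+1}$, two packet sequences that first differ at $j$ give states at least $2^{-r-1}\Delta\Lambda^{t-j}$ apart.

The sensor is now a stream encoder. Mark the periods that contain a feedback time. They are at least $T/n-1$ apart, which tends to infinity.

In period $t$, take the step $k$ with the least expected logarithmic error, and decode $M^t$ by rounding $A^{tn-k}\hat x_k$ to the nearest possible state. We have

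$$|x_{tn}-A^{tn-k}\hat x_k|\le\Lambda|x_k-\hat x_k|+\Delta.$$

Comparison with the separation above gives

$$(a_t-2)\,n\le\log_A(1+|x_k-\hat x_k|/W)+O(1).$$

By Theorem 4, $D\ge n(\Psi(z)-2-o(1))$.

*Upper bound.* Let $r=\lceil\log\Lambda\rceil+1$, and run the quantizer of [2] as if nothing were lost. Starting from $y_0=0$, divide $[-2\Delta,2\Delta]$ into $2^r$ equal bins, and let $M_t$ be the bin containing $x_{tn}-\Lambda y_{t-1}$. Let $y_t$ be $\Lambda y_{t-1}$ plus the center of that bin. By induction $|x_{tn}-y_t|\le\Delta/\Lambda$, so the quantizer never overflows.

Send the packets with the code of Theorem 4, starting $M_t$ at time $tn$. From time $(t+1)n$ until $(t+2)n$, the estimator rebuilds $y_t$ from its guess and propagates it through the dynamics. The first $t-a_t$ packets are correct, and all bin centers lie in $[-2\Delta,2\Delta]$, so its error is $O(W\Lambda^{a_t+3})$. Hence $D\le n(\Psi(z)+3+o(1))$.

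Multiply both bounds by $\epsilon^2/V$, let $\epsilon\to0$, and then let $z\downarrow0$ using (13). ∎

**Remark 2.** Consider the scheme of [1] on the binary erasure channel, with $T\ge2$ and $r\le n\le T$. In each period its uncertainty interval grows by at least $A^T$, and it shrinks by $2^r$ on success. So $D<\infty$ requires $(1-p_e)r\ge T\log A$.

Let $N\sim\mathrm{Bin}(T,s)$ count the unerased channel uses. If $N<r$, a decoder without undetected errors can identify at most $2^N-1$ messages, and $r(2^N-1)2^{-r}\le2N/3$. The requirement therefore implies

$$\mathbb E(N-r)^++\tfrac13\,\mathbb E[N\,\mathbf 1(N<r)]\le\epsilon T.$$

For fixed $T\ge2$, the left side is bounded away from zero. So $T\to\infty$ as $\epsilon\to0$. The second term then forces $\Pr(N<r)\to0$, and hence $(sT-r)/\sqrt T\to\infty$. The first term gives $sT-r\le\epsilon T$. Thus $\epsilon^2T\to\infty$.

The scheme therefore falls under Theorem 5. Its own latency satisfies $D\ge n-O(1)\ge T\log A-O(1)$, so $D/D^\star\to\infty$. With the same feedback times, its latency can be reduced to $(1+o(1))V/(2\epsilon^2)$ and no further.

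## VI. Conclusion

For the channels of Assumption 1 with rare feedback, the optimal mean lag of a stream is $\sum_kQ(z\sqrt k)$, a series whose first term is the single-packet law used in [1]. Near capacity, this fixes the optimal effective latency of state estimation at $V/(2\epsilon^2)$.

These results concern the mean lag and the mean logarithmic error. They do not determine the optimal probability of missing a fixed deadline, or the optimal constant when feedback arrives every $O(\epsilon^{-2})$ steps.
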